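# A Note on the Critical Fault Rates of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every Boolean function, the rates of random malicious gate faults at which a layered threshold circuit can compute it are determined exactly. Size, depth and fan-in are unrestricted, and *layered* means that only the first layer reads the inputs. The critical rate is always one of $1/3, 2/5, 3/7, \ldots$, or $1/2$, and each of these values occurs. No threshold circuit, layered or not, computes the exclusive-or of two bits reliably at rate $1/3$. For every $c$ there is a rate below $1/2$ at which certain functions with $N$ inputs and linear circuit size remain computable, but need more than $N^c$ gates in a layered circuit.

## 1 Introduction

How large a fraction of its neurons can a neural network afford to lose? A majority vote over enough copies of a bit recovers it at any fault rate below one half, and a neuron with large fan-in can take such a vote in one step. One might therefore expect that a large enough network can compute anything at any such rate.

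Berman, Parberry and Schnitger [2] studied threshold circuits in which each gate is damaged independently with probability $\epsilon$, and damaged gates are controlled by an adversary. They showed that a circuit of fan-in $r$, size $z$ and depth $d$ has a reliable simulation of unbounded fan-in, size $O(z\log z)$ and depth $2d+1$, provided that $\epsilon<1/(2r+2)$. For fan-in 2 the limit is $1/6$.

We will determine how far this limit can be raised. The answer depends on the function. Define the *order* of $f$ to be the least $k$ such that the convex hull of at most $k$ true points of $f$ meets the convex hull of at most $k$ false points. Put

$$\epsilon_k=\frac{k-1}{2k-1}.$$

Threshold functions have order $\infty$, and we put $\epsilon_\infty=1/2$. Our main result is that *a function of order $k$ has a reliable layered threshold circuit at rate $\epsilon$ if and only if $\epsilon<\epsilon_k$.* Below this rate, the probability of failure can be brought arbitrarily close to the probability that the output gate is damaged. At this rate, every layered circuit does no better than a coin toss on some input.

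For exclusive-or the limit is $1/3$, and it holds without the layering assumption. Thus no general simulation by threshold circuits can reach $1/3$, whatever its cost. In particular, none can cover the range of rates up to $1/2$ for which the theorem on summation circuits in [2] is stated. We do not address the question, also raised in [2], of simulating unbounded fan-in at small rates.

We also show that the log-linear size bound can fail for functions that do survive a high rate. For each $j$ we give explicit functions, indexed by a parameter $n$, whose smallest reliable layered circuits have size between $n^{j/2-o(1)}$ and $n^{2j-1+o(1)}$ when $\epsilon_j\le\epsilon<\epsilon_{j+1}$. It follows that no single polynomial bounds the overhead of layered circuits at all rates.

The study of tolerable fault rates goes back to von Neumann [18]. Exact limits are known for formulas of fixed odd fan-in (Hajek and Weller [8], Evans and Schulman [7]), and an upper bound is known for circuits of fixed fan-in [6]. These limits concern functions of many variables, and tend to $1/2$ as the fan-in grows. Unger [17] showed that the limit for formulas of fan-in 2 drops when an adversary may lower individual fault rates. For unbounded fan-in, Hajnal *et al.* [9] gave a reliable simulation. Reischuk [15] gave another for exactly known error probabilities, and proved limitations of fixed depth when they are unknown. We know of no earlier limit below $1/2$ for gate faults when size, depth and fan-in are all free.

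Our lower bound follows several executions at once, as do the impossibility proofs for Byzantine agreement [14]. The executions are not made indistinguishable. Instead, the adversary maintains one linear relation among them, of the kind that Elgot [5] used to characterize single threshold gates. The matching construction combines the cables of [2, 18] with a known interpolation argument [1, 10].

The remainder of this note has seven sections. Section 2 describes the model, and Section 3 collects facts about the order of a function. Section 4 gives the lower bound, and Section 5 the matching construction. Section 6 concerns size. Section 7 treats circuits that are not layered, and Section 8 lists open problems.

We write $\mathbf B$ for $\{0,1\}$ and $\mathbf R$ for the real numbers.

## 2 Threshold Circuits and Faults

A *threshold gate* with real weights $w_i$ and threshold $h$ outputs 1 on input $x$ if $\sum w_ix_i\ge h$, and 0 otherwise. The function that it computes is a *threshold function*. A *threshold circuit* is a finite acyclic network of such gates, with one output gate. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path.

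A circuit is *layered* if every gate that reads an input reads only inputs. These gates form the *first layer*. This is the only property of layering that our lower bounds use, so wires between gates are allowed to skip layers.

We consider functions $f:X\to\mathbf B$ with $\emptyset\ne X\subseteq\mathbf B^n$, and call $f$ *total* if $X=\mathbf B^n$. The points of $f^{-1}(1)$ are *true*, and those of $f^{-1}(0)$ are *false*.

The fault model is that of [2]. Inputs and wires are reliable. Each gate is damaged independently with probability $\epsilon$, where $0<\epsilon<1/2$. Given the set of damaged gates, the circuit *fails on* $x\in X$ if some choice of outputs for these gates makes its output differ from $f(x)$. It is *$(\mu,\epsilon)$-resilient* if the probability that it fails on some $x\in X$ is at most $\mu+\epsilon$. The term $\epsilon$ accounts for the output gate. A damaged gate may behave correctly, so the probability of failure cannot decrease as $\epsilon$ grows.

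## 3 The Order of a Boolean Function

Two finite sets can be strictly separated by a hyperplane exactly when their convex hulls are disjoint. Hence $f$ has order greater than $j$ exactly when it agrees with some threshold function on each set of at most $j$ true and at most $j$ false points. The order is always at least 2.

A *$j$-trade* for $f$ consists of true points $a_1,\dots,a_j$ and false points $b_1,\dots,b_j$, with repetitions allowed, such that $\sum a_i=\sum b_i$. A function with a $j$-trade has order at most $j$. Exclusive-or has the 2-trade $01+10=00+11$, and $x_1x_2\vee x_3x_4$ has the 2-trade $1100+0011=1010+0101$. Functions without a 2-trade are traditionally called *2-asummable*.

**Lemma 3.1** *A function of order 2 has a 2-trade.*

PROOF: Suppose $p=\lambda a_1+(1-\lambda)a_2=\nu b_1+(1-\nu)b_2$, with $\lambda,\nu\in[0,1]$. If $p$ were a vertex of the cube, it would be both true and false. So $0<\lambda,\nu<1$. The coordinates in which $p$ is fractional are exactly those in which $a_1,a_2$ differ, and also exactly those in which $b_1,b_2$ differ. Elsewhere all four points agree.

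Since $b_1$ is neither $a_1$ nor $a_2$, it agrees with $a_1$ in one fractional coordinate and with $a_2$ in another. These coordinates give $\nu=\lambda$ and $\nu=1-\lambda$. Thus $\lambda=\nu=1/2$. □

The following device turns examples on a subset of the cube into total functions. Let $X$ be the set of Boolean solutions of $e_1=\dots=e_r=0$, where the $e_i$ are affine forms with integer coefficients. Extend $f:X\to\mathbf B$ to a total function $\hat f$ as follows: for $x\notin X$, put $\hat f(x)=1$ if and only if the last nonzero $e_i(x)$ is positive.

**Lemma 3.2** *If $f$ agrees on $X$ with a threshold function, then $\hat f$ is a threshold function. In general, $f$ and $\hat f$ have the same order.*

PROOF: For a large enough integer $K$, the form $H=\sum K^ie_i$ vanishes on $X$ and has the sign of the last nonzero $e_i$ at every other vertex. Adding a large multiple of $H$ to the weighted sum of a threshold function proves the first claim.

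If a threshold function $g$ agrees with $f$ on $Y\cap X$, then the extension of $g|_X$ agrees with $\hat f$ on $Y$. So the order of $\hat f$ is at least that of $f$. The reverse inequality holds because $f$ is a restriction of $\hat f$. □

The next example is the magic square construction of Taylor and Zwicker [16].

**Lemma 3.3** *For every $k\ge2$ there is a total function of $k^2$ variables that has order $k$ and a $k$-trade.*

PROOF: Let $X$ consist of the Boolean $k\times k$ matrices whose entries sum to $k$ and satisfy $x_{pq}=x_{p1}+x_{1q}-x_{11}$ for all $p,q$. If the first row and first column were both nonconstant, two entries would differ by 2. It follows that $X$ consists of the $k$ matrices with a single row of ones and the $k$ matrices with a single column of ones.

Call the former true and the latter false. Together they form a $k$-trade. If a convex combination of the rows with coefficients $\lambda_p$ equals one of the columns with coefficients $\nu_q$, then $\lambda_p=\nu_q$ for all $p,q$. All $2k$ points are therefore needed, and the order is $k$. Apply Lemma 3.2. □

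## 4 A Limit on Reliability

Call a vector $(\alpha_1,\dots,\alpha_j;\beta_1,\dots,\beta_j)\in\mathbf R^{2j}$ *balanced* if $\sum\alpha_i=\sum\beta_i$. Call it *split* if every $\alpha_i$ exceeds every $\beta_{i'}$, or every $\beta_{i'}$ exceeds every $\alpha_i$. We will use three immediate facts:

- A linear combination of balanced vectors is balanced.
- A balanced vector is not split.
- Applying a nondecreasing function to each entry of an unsplit vector leaves it unsplit.

So a gate can destroy balance, but it cannot turn balanced vectors into a split one. The next lemma shows that this is just enough for the adversary to restore balance.

**Lemma 4.1** *If $u\in[0,1]^{2j}$ is not split, there is a random balanced vector $v\in[0,1]^{2j}$ such that $\Pr[v_i\ne u_i]\le\epsilon_j$ for every $i$. If $u$ is Boolean, then so is $v$.*

PROOF: Write $u=(\alpha;\beta)$. By symmetry, assume that $\Delta=\sum\alpha_i-\sum\beta_i\ge0$. We will lower entries of $\alpha$ and raise entries of $\beta$ by a total of $\Delta$.

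Define the *room* of the entry $\alpha_i$ to be $\alpha_i$, and that of the entry $\beta_i$ to be $1-\beta_i$. The total room is $j+\Delta$. Since $u$ is not split, $\alpha_p\le\beta_q$ for some $p,q$. These two entries together have room at most 1. Put them in one group, and put every other entry in a group of its own. There are now $2j-1$ groups, each with room at most 1.

Choose $j-1$ groups uniformly at random. The other $j$ groups have room at most $j$, so the chosen groups have room at least $\Delta$. Make the change within the chosen groups, in integer steps if $u$ is Boolean. Each entry is chosen with probability $(j-1)/(2j-1)$. □

Given points $a_1,\dots,a_j,b_1,\dots,b_j$, say that a first-layer gate *splits* them if its vector of fault-free outputs on these points is split.

**Theorem 4.2** *Let $a_1,\dots,a_j$ be true points and $b_1,\dots,b_j$ false points of $f$, with repetitions allowed. Let $C$ be a threshold circuit, and suppose that either*

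*(a) $C$ is layered and no first-layer gate splits these points, or*

*(b) the points form a $j$-trade.*

*If $\epsilon\ge\epsilon_j$, then on one of these points $C$ fails with probability at least $1/2$.*

PROOF: We construct $2j$ executions of $C$ on a common probability space, one for each listed point. Gates are processed in topological order. We maintain the invariant that, for every processed gate, the vector of its actual outputs in the $2j$ executions is balanced.

Let $g$ be the next gate, and let $u$ be the vector of values that it would output if undamaged. We claim that $u$ is not split. For a first-layer gate in case (a), this is the hypothesis. In every other case each wire entering $g$ carries a balanced vector. This holds by the invariant for wires from gates, and by the trade for wires from inputs. The vector of weighted sums is therefore balanced, and the claim follows.

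Draw $v$ as in Lemma 4.1, using fresh randomness, and let $g$ output $v_i$ in execution $i$. This preserves the invariant.

It remains to decide where $g$ is damaged. Let $p_i\le\epsilon$ be the probability that $v_i\ne u_i$, conditional on all choices made for earlier gates. Declare $g$ damaged in execution $i$ if $v_i\ne u_i$. If $v_i=u_i$, declare it damaged with probability $(\epsilon-p_i)/(1-p_i)$. Conditional on all choices for earlier gates, $g$ is then damaged in execution $i$ with probability exactly $\epsilon$.

Within each execution, the gates are therefore damaged independently with probability $\epsilon$, and every undamaged gate obeys its threshold rule. A wrong output in that execution is a failure in the sense of Section 2.

The vector of the output gate is balanced. If it outputs 1 in exactly $s$ of the executions on true points, it also outputs 1 in exactly $s$ of those on false points. So exactly $(j-s)+s=j$ of the $2j$ executions are wrong. One of them is thus wrong with probability at least $1/2$. □

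**Corollary 4.3** *If $f$ has finite order $k$ and $\epsilon\ge\epsilon_k$, then every layered threshold circuit for $f$ has an input on which it fails with probability at least $1/2$.*

PROOF: Take true and false points with intersecting convex hulls, repeating points until there are $k$ of each. No linear form takes a split vector of values on them. Hence no first-layer gate splits them, and Theorem 4.2(a) applies. □

Theorem 4.2(b) gives the following.

**Corollary 4.4** *If $\epsilon\ge1/3$ and $\mu+\epsilon<1/2$, then the exclusive-or of two bits has no $(\mu,\epsilon)$-resilient threshold circuit, layered or not.*

The proofs in this section apply unchanged to analog neurons. Each gate other than the output gate may apply its own nondecreasing function $\mathbf R\to[0,1]$ to its weighted sum, provided that damage lets it emit any value in $[0,1]$. Thus sigmoid gates do not raise these limits.

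## 5 Reliable Layered Circuits

Fix $j\ge1$. We first compute with the three values $0$, $1$ and $*$, where $*$ stands for a value about which nothing is promised.

A *1-vote* has $j+1$ arguments. Its value is 1 if all of them are 1, is 0 if at least $j$ of them are 0, and is $*$ otherwise. A *0-vote* is defined by exchanging 0 and 1. A *vote network* is an acyclic network of votes whose leaves are functions on $X$. It *computes* $f$ if its output has the value $f(x)$ for every $x\in X$.

The following recursion is a two-sided form of the interpolation argument of Baker and Pixley [1]. The same idea is used in secure computation by Hirt and Maurer [10] and Cohen *et al.* [4]. See also Kozachinskiy and Podolskii [13] for the division into nearly equal parts.

**Lemma 5.1** *Let $G$ be a family of functions $X\to\{0,1,*\}$. Suppose that on every set of at most $j$ true and at most $j$ false points, some member of $G$ agrees with $f$. Then $f$ is computed by a tree of votes with leaves in $G$ and depth at most $(4j+4)\ln|X|$.*

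PROOF: Given a set $T$ of true points and a set $F$ of false points, we build a tree that agrees with $f$ on $T\cup F$. If $|T|,|F|\le j$, a leaf suffices.

If $|F|>j$, divide $F$ into parts $F_0,\dots,F_j$ whose sizes differ by at most one. Build a tree for each pair $(T,F\setminus F_i)$, and join these trees by a 1-vote. On $T$ all of its arguments are 1. On $F_i$ all except possibly the $i$th are 0. The vote is therefore correct on $T\cup F$. If $|F|\le j<|T|$, proceed symmetrically with a 0-vote.

Each step removes at least a $1/(2j+2)$ fraction of one of the two sets and leaves that set nonempty. Along any path, this can happen at most $(2j+2)\ln|X|$ times to each set. □

We implement votes with cables, as in [2]. We use Hoeffding's inequality [11]: if each of $m$ gates is damaged independently with probability $\epsilon$, then at least $(\epsilon+\gamma)m$ are damaged with probability at most $e^{-2\gamma^2m}$.

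**Lemma 5.2** *Suppose that $f$ is computed by a vote network of depth $D$ with $M$ nodes, whose leaves are threshold functions. If $\gamma=\epsilon_{j+1}-\epsilon>0$ and $0<\mu<1$, then $f$ has a $(\mu,\epsilon)$-resilient layered threshold circuit of depth at most $D+1$ and size at most $Mm$, where*

$$m=\left\lceil\frac{\ln(M/\mu)}{2\gamma^2}\right\rceil .$$

PROOF: Replace each node by a *cable* of $m$ identical gates. The gates of a leaf compute its threshold function. Each gate of a vote counts the ones in the $j+1$ argument cables. Its threshold is

$$h=\frac{(j+1)^2}{2j+1}\,m$$

for a 1-vote, and $(j+1)m-h$ for a 0-vote. One gate of the last cable is the output gate.

Put $\rho=\epsilon_{j+1}=j/(2j+1)$. With probability at least $1-\mu$, every cable has fewer than $\rho m$ damaged gates. Assume that this is so. We show by induction, for every input and every behaviour of the damaged gates, that if a node has a Boolean value then all undamaged gates of its cable output that value.

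This is clear for leaves. If a 1-vote has value 1, its gates count more than

$$(j+1)(1-\rho)m=h$$

ones. If it has value 0, then $j$ of its argument cables each contain fewer than $\rho m$ ones. Its gates then count fewer than

$$j\rho m+m=h$$

ones. The argument for 0-votes is symmetric.

The circuit is therefore correct on all inputs unless its output gate is damaged, which happens with probability $\epsilon$. □

**Theorem 5.3** *Let $f$ have order $k$, where $2\le k\le\infty$, and let $0<\epsilon<1/2$. The following are equivalent.*

*(a) $\epsilon<\epsilon_k$.*

*(b) For every $\mu>0$, $f$ has a $(\mu,\epsilon)$-resilient layered threshold circuit.*

*(c) Some layered threshold circuit for $f$ fails with probability less than $1/2$ on each input.*

PROOF: Assume (a). If $k=\infty$, one gate suffices. Otherwise apply Lemma 5.1 with $j=k-1$ and with $G$ the family of threshold functions, and then apply Lemma 5.2. This gives (b). Taking $\mu<1/2-\epsilon$ shows that (b) implies (c). By Corollary 4.3, (c) implies (a). □

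The theorem is unchanged if wires must join consecutive layers, since the tree can be padded with votes whose arguments are all equal. By Lemma 3.3, each of $1/3,2/5,3/7,\ldots$ is the critical rate of a total function.

The dependence on $\gamma$ in Lemma 5.2 is also optimal.

**Corollary 5.4** *Fix $f$ of finite order $k$, and fix $0<\mu<1/2-\epsilon_k$. As $\gamma$ decreases to 0, the least size of a $(\mu,\epsilon_k-\gamma)$-resilient layered threshold circuit for $f$ is $\Theta(\gamma^{-2})$.*

PROOF: Lemmas 5.1 and 5.2 give the upper bound. For the lower bound, let the circuit have $S$ gates. The relative entropy of its damage distribution at rate $\epsilon_k-\gamma$ with respect to that at rate $\epsilon_k$ is at most

$$\frac{S\gamma^2}{\epsilon_k(1-\epsilon_k)}\le\frac92S\gamma^2.$$

By Pinsker's inequality, the two probabilities of failure differ by at most $\frac32\gamma\sqrt S$. By Corollary 4.3, they differ by at least $1/2-\epsilon_k-\mu$. □

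## 6 The Size of Reliable Circuits

A function can be given high order by presenting its input redundantly. We now bound the cost of reliability for such functions. In this section $j$, $\ell$ and $\epsilon$ are fixed, implied constants may depend on them, and $n>\ell\ge1$.

For $x\in\mathbf B^n$, let $E(x)$ consist of $x$ together with one bit $y_{S,\alpha}$ for each set $S$ of $\ell$ coordinates and each $\alpha\in\mathbf B^S$. This bit is 1 when $x$ restricted to $S$ equals $\alpha$. The length of $E(x)$ is

$$N=n+2^\ell\binom n\ell=\Theta(n^\ell).$$

The affine forms in $E(x)$ are exactly the real polynomials of degree at most $\ell$ in $x$. The image of $E$ is the set of Boolean solutions of

$$\sum_\alpha y_{S,\alpha}=1,\qquad \sum_{\alpha:\,\alpha_i=1}y_{S,\alpha}=x_i\qquad(|S|=\ell,\ i\in S).$$

For $g:\mathbf B^n\to\mathbf B$, let $g^{(\ell)}:\mathbf B^N\to\mathbf B$ be the extension of $E(x)\mapsto g(x)$ defined by these equations, as in Section 3. Let $P_n$ be the parity of $n$ bits.

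The following interpolation fact is standard.

**Lemma 6.1** *Every real function on fewer than $2^{\ell+1}$ vertices of a cube agrees there with a polynomial of degree at most $\ell$.*

PROOF: Otherwise some nonzero linear combination of evaluations at these vertices annihilates all such polynomials. Let $Y$ be its support. While more than one point of $Y$ remains, choose a coordinate on which the remaining points differ, and keep the smaller side. After at most $\ell$ steps one point remains. The product of the corresponding literals is 1 at that point and 0 on the rest of $Y$, a contradiction. □

Thus $g^{(\ell)}$ has order at least $2^\ell$, by Lemma 3.2. For parity this is exact. Indeed, the encodings of the odd and even points of an $(\ell+1)$-dimensional subcube form a $2^\ell$-trade, because each bit of $E$ ignores some free coordinate of the subcube.

**Theorem 6.2** *Let $1\le j<2^\ell$, $\epsilon<\epsilon_{j+1}$ and $0<\mu<1$. If $g$ has a circuit of fan-in 2, size $z\ge n$ and depth $d$, then $g^{(\ell)}$ has a $(\mu,\epsilon)$-resilient layered threshold circuit of size $O(z^{2j-1}\log(z/\mu))$ and depth $O(d)$.*

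PROOF: Put $s=2j-1$. Call the inputs and gates of the given circuit its *nodes*, with the inputs at depth 0. A *local function* is specified by a set $U$ of at most $s$ nodes and a Boolean function of their values. Its *level* is the largest depth of a node in $U$, or 0 if $U$ is empty. There are $O(z^s)$ local functions, and $g$ is one of them. We build a vote network that computes them all.

A local function of level 0 is a function on the cube $\mathbf B^U$ of at most $s$ inputs. Since $2j<2^{\ell+1}$, Lemma 6.1 lets us apply Lemma 5.1 on this cube, with leaves that are thresholds of polynomials of degree at most $\ell$. We obtain a tree of constant size whose leaves are threshold functions of $E(x)$.

Now consider a local function of level $i>0$. Replace each node of depth $i$ in $U$ by its predecessors. This expresses it as a function on $\mathbf B^{U'}$, where $U'$ has at most $2s$ nodes, all of depth less than $i$.

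Any $2j$ or fewer points of $\mathbf B^{U'}$ are distinguished by at most $s$ coordinates [3]. To see this, add one coordinate at a time that separates two points not yet distinguished; each addition increases the number of classes. Lemma 5.1 therefore applies with $G$ the family of functions of at most $s$ coordinates. It gives a tree of constant size whose leaves are local functions of level less than $i$. Connect these leaves to the nodes of the network that already compute them.

The whole network has $O(z^s)$ nodes and depth $O(d)$, and computes $g(x)$ on $E(x)$. Finally, replace each of its threshold leaves by the extension in Lemma 3.2. At a point outside the image of $E$, all leaves then take the value of $g^{(\ell)}$, and so do all votes. Apply Lemma 5.2. □

For $j=1$ no encoding is needed, since the votes are just AND and OR gates. That case is a retuning of the cables of [2], and gives size $O(z\log z)$ at every fixed rate below $1/3$.

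For larger $j$ the exponent must grow. We need the following consequence of Kane's bound on average sensitivity.

**Lemma 6.3** *For fixed $\ell$, the threshold of a polynomial of degree at most $\ell$ takes different values at the two ends of at most an $n^{-1/2}(\log n)^{O(1)}$ fraction of the edges of $\mathbf B^n$.*

PROOF: This is Theorem 2 of [12], with the average sensitivity divided by $n$. □

**Theorem 6.4** *Let $\epsilon\ge\epsilon_j$. If a layered threshold circuit for $P_n^{(\ell)}$ fails with probability less than $1/2$ on each input, then its first layer has at least $n^{j/2}/(\log n)^{O(1)}$ gates.*

PROOF: Choose $j$ edges of $\mathbf B^n$ independently and uniformly. Let $a_i$ and $b_i$ be the encodings of the odd and even ends of the $i$th edge. By Theorem 4.2(a), for every such choice some first-layer gate splits these points.

A gate that splits them takes different values at the two ends of all $j$ edges. On encoded inputs it is the threshold of a polynomial of degree at most $\ell$. By Lemma 6.3, a fixed gate therefore splits the points with probability at most $n^{-j/2}(\log n)^{O(1)}$. These probabilities must sum to at least 1. □

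**Corollary 6.5** *Let $1\le j<2^\ell$ and $\epsilon_j\le\epsilon<\epsilon_{j+1}$, and fix $0<\mu<1/2-\epsilon$. The least size of a $(\mu,\epsilon)$-resilient layered threshold circuit for $P_n^{(\ell)}$ lies between $n^{j/2-o(1)}$ and $n^{2j-1+o(1)}$.*

Here $j=\lfloor(1-\epsilon)/(1-2\epsilon)\rfloor$, so both exponents grow in proportion to $1/(1-2\epsilon)$.

**Corollary 6.6** *For every $c$ there are a rate $\epsilon<1/2$ and an infinite family of total functions with the following properties, where $N$ is the number of inputs. The functions have circuits of fan-in 2, size $O(N)$ and depth $O(\log N)$. For fixed $0<\mu<1/2-\epsilon$, they have $(\mu,\epsilon)$-resilient layered threshold circuits of polynomial size, but none of size $O(N^c)$.*

PROOF: Take $P_n^{(\ell)}$ with $j=2^\ell-1$ and $\epsilon=\epsilon_j$, where $\ell\ge2$ is so large that $j/(2\ell)>c$. Each of the $O(N)$ defining equations involves a constant number of bits. A balanced tree finds the sign of the last violated equation, and another computes the parity of $x$. This gives the circuit of fan-in 2. The rest follows from Corollary 6.5 and $N=\Theta(n^\ell)$. □

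For example, $P_n^{(3)}$ has linear circuit size and critical rate $7/15$. At rate $6/13$ its reliable layered circuits need $N^{7/6-o(1)}$ gates.

## 7 Unlayered Circuits

We now allow a gate to read both inputs and other gates. Say that $f$ *tolerates* $\epsilon<1/2$ if it has a $(\mu,\epsilon)$-resilient circuit of this kind for every $\mu>0$. Let $\tau(f)$ be the supremum of the rates that $f$ tolerates.

**Theorem 7.1** *If $f$ has order $k$ and a $t$-trade, then $\epsilon_k\le\tau(f)\le\epsilon_t$. Moreover, $f$ tolerates $1/3$ if and only if it is 2-asummable, and in that case it tolerates every rate below $2/5$.*

PROOF: The two bounds are Theorems 5.3 and 4.2(b). The latter also shows that a function with a 2-trade does not tolerate $1/3$. A function without one has order at least 3, by Lemma 3.1. □

In particular, the functions of Lemma 3.3 and the functions $P_n^{(\ell)}$ have the same critical rates with or without layering.

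The layering assumption cannot simply be dropped from Theorem 5.3, at least for partial functions. Let the true points be $a_1=1001$, $a_2=0110$, $a_3=0000$, and the false points $b_1=1000$, $b_2=0101$, $b_3=0011$. These six points affinely span $\mathbf R^4$, so up to scaling their only affine dependence is

$$2a_1+a_2+a_3=2b_1+b_2+b_3.$$

The order is thus 3, and the layered critical rate is $2/5$.

The form $A=3x_1+2x_2+2x_3+x_4$ takes the values $4,4,0$ on the true points and 3 on each false point. Take $m$ copies of the gate $A\ge4$, let $y$ be the fraction of them that output 1, and let the output gate test whether $7y\ge A$. This test is correct on all six points if fewer than $3m/7$ copies are damaged. Since the dependence above is a 4-trade, $\tau(f)=3/7$.

Even so, the possible critical rates remain discrete.

**Theorem 7.2** *The set of values of $\tau(f)$, over all total and partial functions of any number of variables, has $1/2$ as its only accumulation point.*

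PROOF: The set contains every $\epsilon_k$, so it suffices to show that only finitely many values lie below each $\epsilon_{j+1}$. Suppose that $\tau(f)<\epsilon_{j+1}$. Call a restriction of $f$ *small* if it has at most $j$ true and at most $j$ false points. We claim that $\tau(f)=\tau(f')$ for some small restriction $f'$.

Every restriction has $\tau(f')\ge\tau(f)$. If the claim is false, choose $\epsilon>\tau(f)$ below $\epsilon_{j+1}$ and below $\tau(f')$ for every small $f'$. Each small $f'$ then tolerates some rate $\epsilon'>\epsilon$.

Consider a $(\mu,\epsilon')$-resilient circuit for $f'$. Let $q$ be the probability that damage to the other gates can put the weighted sum of its output gate on the wrong side of the threshold, at some point of the domain of $f'$. Then $\epsilon'+(1-\epsilon')q\le\epsilon'+\mu$, so $q\le2\mu$. The same bound holds at the smaller rate $\epsilon$.

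Apply Lemma 5.1 with the small restrictions as leaves, giving them the value $*$ outside their domains. In the construction of Lemma 5.2, implement each leaf by such a circuit, with $m$ copies of its output gate as the cable. There are finitely many leaves and $\mu$ is arbitrary, so $f$ tolerates $\epsilon$. This contradiction proves the claim.

Finally, deleting a variable that duplicates another on the domain does not change $\tau$. A function on at most $2j$ points is reduced in this way to one with at most $2^{2j}$ variables, and there are finitely many of these. □

## 8 Open Problems

We have no exact formula for $\tau(f)$ when the two bounds of Theorem 7.1 differ. The exponents in Corollary 6.5 differ by a factor of up to four. In particular, we do not know whether log-linear size is possible in Theorem 6.2 for $1/3\le\epsilon<2/5$. Finally, the general construction in Theorem 5.3 can have exponential size. For fixed $k\ge3$, does every family of functions of order $k$ and polynomial circuit size have resilient circuits of polynomial size at each fixed rate below $\epsilon_k$?

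## References

[1] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

[2] P. Berman, I. Parberry, and G. Schnitger. A note on the complexity of reliability in neural networks. *IEEE Transactions on Neural Networks*, 3(6):998–1002, 1992.

[3] J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.

[4] G. Cohen, I. B. Damgård, Y. Ishai, J. Kölker, P. B. Miltersen, R. Raz, and R. D. Rothblum. Efficient multiparty protocols via log-depth threshold formulae. In *Advances in Cryptology (CRYPTO)*, 2013.

[5] C. C. Elgot. Truth functions realizable by single threshold organs. In *Symposium on Switching Circuit Theory and Logical Design*, pages 225–245, 1961.

[6] W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7):2367–2373, 1999.

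[7] W. S. Evans and L. J. Schulman. On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Transactions on Information Theory*, 49(11):3094–3098, 2003.

[8] B. Hajek and T. Weller. On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, 37(2):388–391, 1991.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2):129–154, 1993.

[10] M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 13(1):31–60, 2000.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23(2):151–175, 2014. Theorem numbering as in arXiv:1210.1283.

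[13] A. Kozachinskiy and V. Podolskii. Multiparty Karchmer–Wigderson games and threshold circuits. arXiv:2002.07444, 2020.

[14] M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. *Journal of the ACM*, 27(2):228–234, 1980.

[15] R. Reischuk. Can large fanin circuits perform reliable computations in the presence of faults? *Theoretical Computer Science*, 240(2):319–335, 2000.

[16] A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71:67–88, 1995.

[17] F. Unger. Better gates can make fault-tolerant computation impossible. Electronic Colloquium on Computational Complexity, Report TR10-164, 2010.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.
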